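\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Optimal Task Allocation for Multiple Robot Systems Takes About One Round per Task Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many communication rounds a team of robots needs to allocate its tasks optimally. Each robot has a private matroid rank utility, and there are $m$ task types with supplies written in binary. We prove that, with polynomial communication, the number of rounds is $m$ up to logarithmic factors. Even for two robots with unlimited computation, every $r$-round protocol with $r\le m/(512\log m)$ must send $2^{\Omega(m/r)}$ bits. Conversely, a deterministic protocol finds an optimal allocation for $n$ robots in $O(m\log^2(nm))$ rounds, whatever the supplies, with each robot announcing one bundle per round. The lower bound also holds for market-clearing prices and for minimising the sum of two private submodular functions. Finally, we show that computing the greedy allocation of $m$ single tasks, on which consensus-based auctions are built, takes $2^{\Theta(m/r)}$ bits in $r$ rounds, for the same range of $r$.
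\end{abstract}

\section{Introduction}

A team of robots can only share out its work by communicating, since each robot alone knows what it is able to do. Bandwidth can often be increased, but the delay of a network-wide exchange cannot. The number of such exchanges, called rounds, is therefore a basic cost of decentralised task allocation.

The established algorithms with guarantees use about one round per task. The consensus-based bundle algorithm (CBBA) of Choi, Brunet and How \cite{cbba} computes the greedy allocation, and its convergence bound is the number of allocated tasks times the network diameter. The sample greedy algorithm (DSTA) of Shin, Li and Segui-Gasco \cite{dsta} runs one max-consensus for each task that it allocates. Remark 2 of \cite{dsta} compares the two designs and suggests that exchanging whole bundles may save communication. This raises a general question. If the robots may send arbitrary messages of polynomial length, how many rounds can they save?

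For general submodular utilities, an optimal allocation needs exponential communication however many rounds are used \cite{ns}. The question about rounds is thus meaningful for utilities whose optimum is tractable, and for the greedy allocation itself. The standard tractable class is that of gross substitutes, whose simplest nonlinear members are matroid rank functions. Here cutting-plane methods on prices reach the optimum with polynomial communication \cite{ns,plw}. Their round bounds contain factors logarithmic in the numbers of the instance. Jiang \cite{jiang} removed such factors for the minimisation of a submodular function, which gives the optimal value but not an allocation.

Earlier lower bounds fall into three groups.
\begin{itemize}
\item \emph{One round.} Dobzinski, Nisan and Oren \cite{dno} showed that an optimal allocation for gross substitutes cannot be found in one round with polynomial communication, and they asked for bounds on protocols with more rounds. One-round approximation was studied in \cite{drv,qiu}.
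\item \emph{At most logarithmically many rounds.} Alon et al.\ \cite{anrw} treated matching with short messages. Assadi \cite{assadi} proved that $\Omega(\log m/\log\log m)$ rounds are needed to approximate the optimum for fractionally subadditive utilities, a much wider class.
\item \emph{Value queries.} Minimising a submodular function on $m$ elements needs $\widetilde\Omega(m^{1/3})$ rounds of polynomially many value queries \cite{cck}, and indeed $\Omega(m/\log m)$ rounds when values may be exponentially large \cite{cgjs}. These bounds do not apply to an agent that knows its whole utility and may send any summary of it.
\end{itemize}
To our knowledge, no super-logarithmic bound on rounds was known for arbitrary protocols with matroid utilities.

This paper determines the number of rounds up to logarithmic factors when tasks come in $m$ types with arbitrary supplies. There are three results.
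\begin{enumerate}
\item An optimal allocation can be found in $O(m\log^2(nm))$ rounds, independently of the supplies (Theorem \ref{thm:upper}).
\item With polynomial communication, $\Omega(m/\log m)$ rounds are necessary, already for two agents. More precisely, $r$ rounds require $2^{\Omega(m/r)}$ bits (Theorem \ref{thm:lower}). This extends the bound of \cite{cgjs} from value queries to all two-party protocols.
\item For the greedy allocation of single tasks, the trade-off $2^{\Theta(m/r)}$ is tight (Theorem \ref{thm:greedy}). Long messages speed up CBBA by a factor logarithmic in their length, and by no more.
\end{enumerate}
The second result uses supplies that grow exponentially with $r$. For single tasks it gives only $\Omega(\log m)$ rounds, and we do not settle the optimal allocation problem in that case.

Several ingredients come from earlier work. The lower bounds are reductions from pointer chasing \cite{nw}. Hiding many sets of low rank in a matroid is an idea of Balcan and Harvey \cite{bh}, the matroids that we use are elementary split matroids \cite{split}, and geometrically decreasing scales appear in \cite{cgjs}. The price search attains Jiang's bound \cite{jiang}. Breaking ties by small weights in successive phases follows \cite{mvv,fgt}. The new steps are a chain of matroids that passes a hidden pointer from one agent to the other without weakening its effect, and a counting argument that recovers an allocation from logarithmically many price searches.

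Section \ref{sec:pre} gives the definitions and the facts that we quote. Section \ref{sec:alg} describes the protocol, and Section \ref{sec:ana} analyses it. Section \ref{sec:hard} constructs the hard instances. Section \ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:pre}

We write $[m]=\{1,\dots,m\}$ and $x(F)=\sum_{j\in F}x_j$. Logarithms have base 2.

\begin{definition}[Task allocation]
There are $n$ agents and $m$ task types. Type $j$ consists of $u_j$ identical tasks. The supply vector $u$ is public, and $U=\max_j u_j$. A \emph{bundle} is an integer vector $0\le x\le u$. Agent $a$ alone knows its utility $f_a$ on bundles. An \emph{allocation} is a list of bundles with $\sum_a x_a\le u$, and its \emph{welfare} is $\sum_a f_a(x_a)$. The largest welfare is denoted by $\OPT$.
\end{definition}

The model of \cite{dsta} is the case $u=(1,\dots,1)$, which we call \emph{single tasks}. Large supplies describe work that can be divided, such as the time spent observing each of $m$ targets.

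\begin{definition}[Matroid utility]
A \emph{matroid utility} is the rank function of a matroid on the individual tasks that is unchanged when two tasks of the same type are exchanged.
\end{definition}

Matroid utilities are monotone and submodular. Let $\rho_a(F)$ be the rank, for agent $a$, of the set of all tasks with type in $F\subseteq[m]$. The independent bundles are the integer points of the polymatroid
\[
P_a=\{x\ge0:\ x(F)\le\rho_a(F)\text{ for all }F\subseteq[m]\},
\]
and the matroid union theorem \cite{edmonds} gives
\begin{equation}
\label{eq:union}
\OPT=\min_{F\subseteq[m]}\Big\{\sum_{a}\rho_a(F)+u([m]\setminus F)\Big\}.
\end{equation}

\begin{definition}[Protocol]
In each \emph{round}, all agents simultaneously broadcast a message. It may depend on the sender's utility, on all earlier messages and on shared random bits. Message lengths are fixed in advance, and their sum is the \emph{cost}. At the end, each agent outputs its own bundle, or the quantity that was asked for. On every instance the output must be correct with probability at least $2/3$. Local computation is unrestricted.
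\end{definition}

One max-consensus of DSTA is a special case of one round. So is one exchange of bid lists in CBBA.

The \emph{base polytope} of a submodular function $b$ on a finite set $E$, with $b(\emptyset)=0$, is $\{x:\ x(F)\le b(F)\text{ for all }F,\ x(E)=b(E)\}$. We call it integral if $b$ is integer-valued. The following two facts are classical.

\begin{claim}[\cite{edmonds,fujishige}]
\label{cl:base}
Let $\BB\subseteq\mathbb R^E$ be an integral base polytope.
\begin{enumerate}
\item[(i)] Every linear order of $E$ determines an integer vertex of $\BB$, the \emph{greedy vertex}. It maximises $c\cdot x$ over $\BB$ for every $c$ that is non-increasing along the order.
\item[(ii)] For every $c$, the maximisers of $c\cdot x$ form an integral base polytope. On it, $x(C)$ is constant for each level set $C=\{j:c_j=t\}$.
\item[(iii)] If $x(C)$ and $x(C')$ are constant on $\BB$, then so is $x(C\cap C')$.
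\end{enumerate}
\end{claim}

\begin{claim}[\cite{grunbaum}]
\label{cl:grun}
A half-space whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
\end{claim}

\section{Algorithm}
\label{sec:alg}

This section presents the protocol. It first finds prices at which the agents' preferred bundles can be fitted together. Those prices usually leave many ties. The protocol then repeats the search with new weights, until the remaining ties determine a single allocation.

We add a fictitious agent $0$ that holds the unallocated tasks. It has $\rho_0(F)=u(F)$, so every agent can simulate it. We also add a balancing coordinate $0$ and put $E=\{0,1,\dots,m\}$. For $a=0,\dots,n$, let
\begin{equation}
\label{eq:lift}
\BB_a=\{(-x([m]),x):x\in P_a\}\subseteq\mathbb R^E,\qquad \bar u=(-u([m]),u).
\end{equation}
The set $\BB_a$ is an integral base polytope. Its function equals $\rho_a(F)$ if $0\notin F$ and equals $0$ otherwise. Put
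\[
M=(n+1)(m+1),\qquad R=(M+1)^{16}.
\]

Ties are recorded by a list $\pi=(\pi_0,\dots,\pi_n)$ of partitions of $E$. The freedom that they leave is the linear space
\[
Z(\pi)=\Big\{(z_0,\dots,z_n)\in\mathbb R^{M}:\ \sum_a z_a=0,\quad z_a(C)=0\text{ for all }a\text{ and }C\in\pi_a\Big\}.
\]
A weight vector $w=(w_0,\dots,w_n)\in\{0,\dots,R\}^M$ is \emph{good for $\pi$} if every refinement $\pi'$ of $\pi$ with $Z(\pi')\perp w$ satisfies $\dim Z(\pi')\le\frac12\dim Z(\pi)$. This property does not depend on the utilities, so all agents can agree on a good vector without communicating.

\begin{algorithm}
\caption{Optimal Allocation for Agent $a$}
\label{alg:main}
\begin{algorithmic}[1]
\State Define $\BB_a$ and $\BB_0$ by (\ref{eq:lift}), and set $\pi_b\leftarrow\{E\}$ for all $b$
\State $w_{bj}\leftarrow1$ if $b\ge1$ and $j\ge1$, and $w_{bj}\leftarrow0$ otherwise
\Loop
\State $(p,x_0,\dots,x_n)\leftarrow$ \textsc{PriceSearch}$(w)$
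\State For $b\in\{0,a\}$, replace $\BB_b$ by its face that maximises $(w_b-p)\cdot x$
\State For all $b$, refine $\pi_b$ by the level sets of $w_b-p$
\If{$Z(\pi)=\{0\}$}
\State Solve $\sum_b y_b=\bar u$ and $y_b(C)=x_b(C)$ for all $b$ and $C\in\pi_b$
\State \Return $y_a$ without its coordinate $0$
\EndIf
\State $w\leftarrow$ the lexicographically first vector that is good for $\pi$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{\textsc{PriceSearch}$(w)$ for Agent $a$}
\label{alg:price}
\begin{algorithmic}[1]
\State $K\leftarrow[0,mR]^E$
\Loop
\State $p\leftarrow$ the centroid of $K$, taken in its affine hull
\State Broadcast a greedy vertex $x_a$ of $\BB_a$ that maximises $(w_a-p)\cdot x$
\State Receive the other $x_b$, compute $x_0$, and set $\gamma\leftarrow\bar u-\sum_b x_b$
\If{$\gamma\cdot(q-p)=0$ for all $q\in K$}
\State \Return $(p,x_0,\dots,x_n)$
\EndIf
\State $K\leftarrow\conv\{q\in K\cap\mathbb Z^E:\ \gamma\cdot(q-p)\le0\}$
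\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} is the protocol, and each pass through its loop is called a \emph{phase}. The only communication is in line 4 of Algorithm \ref{alg:price}. The objects $w$, $\pi$, $K$ and $p$ are computed from public data, so they are the same for all agents.

\begin{remark}
The protocol is economical in communication, but its local computation is exponential because it maintains an integer hull. The lower bounds below also allow unlimited computation.
\end{remark}

\section{Analysis}
\label{sec:ana}

This section proves that Algorithm \ref{alg:main} is correct and counts its rounds.

\subsection{Algorithm Analysis}

Fix a phase. The current polytopes define the feasible set
\[
Q=\Big\{(y_0,\dots,y_n):\ y_a\in\BB_a\text{ for all }a,\quad\sum_a y_a=\bar u\Big\}.
\]
Initially $Q$ is the set of fractional allocations of independent bundles. It is non-empty, because agent $0$ can take every task. The dual of maximising $w\cdot y$ over $Q$ is to minimise the convex function
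\[
g(p)=p\cdot\bar u+\sum_a\max_{x\in\BB_a}(w_a-p)\cdot x.
\]
For $y\in Q$ we have $w\cdot y=p\cdot\bar u+\sum_a(w_a-p)\cdot y_a\le g(p)$. Equality holds exactly when every $y_a$ maximises $(w_a-p)\cdot x$ over $\BB_a$. By linear programming duality, $\min g=\max_{y\in Q}w\cdot y$. Hence, \emph{if $p$ minimises $g$, then line 5 of Algorithm \ref{alg:main} replaces $Q$ by its set of $w$-maximisers.} In particular, $Q$ remains non-empty.

By Claim \ref{cl:base}(ii) and (iii), each $\BB_a$ remains an integral base polytope, and
\begin{equation}
\label{eq:inv}
x(C)\text{ is constant on }\BB_a\text{ for every }C\in\pi_a.
\end{equation}
Finally, the vector $\gamma$ in Algorithm \ref{alg:price} is a subgradient of $g$ at $p$, since
\begin{equation}
\label{eq:sub}
g(q)\ge q\cdot\bar u+\sum_a(w_a-q)\cdot x_a=g(p)+\gamma\cdot(q-p)\quad\text{for all }q.
\end{equation}

\subsection{Performance Analysis}

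\begin{theorem}
\label{thm:upper}
For $n$ agents with matroid utilities and $m$ task types, Algorithm \ref{alg:main} returns an optimal allocation after $O(m\log^2(nm))$ rounds. In each round, each agent sends $O(m\log(U+1))$ bits.
\end{theorem}

Lemmas \ref{lem:box} and \ref{lem:search} bound the length of a phase. Lemma \ref{lem:good} bounds the number of phases.

\begin{lemma}
\label{lem:box}
The function $g$ has a minimiser in $\{0,\dots,mR\}^E$.
\end{lemma}

\begin{IEEEproof}
Take a minimiser $p$ and sort its coordinates. Suppose that two consecutive values differ by more than $R$, and let $F$ be the set of coordinates above this gap. Then $w_{ai}-p_i<w_{aj}-p_j$ for all $a$, $i\in F$ and $j\notin F$. Shift the coordinates in $F$ by a common amount. As long as the gap is at least $R$, the same greedy vertices remain optimal, so $g$ is affine along this ray. Its minimum is attained at an interior point of the ray, so it is constant there. We may therefore reduce every gap to at most $R$.

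Adding a constant to all coordinates does not change $g$, because $\bar u(E)=0$ and $x(E)=0$ on each $\BB_a$. So there is a minimiser $p\in[0,mR]^E$.

For $\theta\in[0,1)$ let $p^\theta_j=\lfloor p_j+\theta\rfloor$. The weights are integers, so $w_{ai}-p_i\ge w_{aj}-p_j$ implies $w_{ai}-p^\theta_i\ge w_{aj}-p^\theta_j$. By Claim \ref{cl:base}(i), $g$ agrees with a single affine function at $p$ and at every $p^\theta$. The mean of $p^\theta$ over a uniform $\theta$ is $p$. Hence some $p^\theta$ is a minimiser, and it lies in $\{0,\dots,mR\}^E$.
\end{IEEEproof}

The bound in the next lemma is due to Jiang \cite{jiang}. We include a short proof for the form that we use.

\begin{lemma}
\label{lem:search}
Algorithm \ref{alg:price} returns a minimiser of $g$ after $O(m\log(mR))$ rounds.
\end{lemma}

\begin{IEEEproof}
Let $q^*$ be the minimiser of Lemma \ref{lem:box}. By (\ref{eq:sub}), $\gamma\cdot(q^*-p)\le0$ in every round, so $q^*$ stays in $K$. At termination, (\ref{eq:sub}) gives $g(q^*)\ge g(p)$, so $p$ is a minimiser.

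For a $k$-dimensional polytope $K$ with integer vertices, let $\nu(K)$ be $k!$ times its volume. The volume is measured in the affine hull of $K$, normalised so that the lattice of integer points of that hull has covolume 1. Then $\nu(K)\ge1$.

If $K'\subseteq K$ are two such polytopes, then $\nu(K')\le\nu(K)$. This is clear when their dimensions agree. Otherwise, take a vertex of $K$ outside the affine hull of $K'$ and form the pyramid over $K'$. This multiplies $\nu$ by the lattice height of the vertex, which is a positive integer. Repeat until the dimensions agree.

In a round that does not terminate, either the dimension of $K$ drops, or $\nu(K)$ shrinks by a factor $1-1/e$ by Claim \ref{cl:grun}. The dimension drops at most $m+1$ times, and initially $\nu(K)=(m+1)!\,(mR)^{m+1}$. The bound follows.
\end{IEEEproof}

For the next lemma, form a bipartite graph $G(\pi)$. Its nodes are the elements of $E$ and the \emph{classes} $(a,C)$ with $C\in\pi_a$. For each $a$ and $j$, an edge $(a,j)$ joins $j$ to the class of agent $a$ that contains $j$. There are $M$ edges. If they are oriented towards the classes, then $Z(\pi)$ is the space of circulations of $G(\pi)$.

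\begin{lemma}
\label{lem:good}
If $Z(\pi)\ne\{0\}$, then some weight vector is good for $\pi$.
\end{lemma}

\begin{IEEEproof}
Let $k=\dim Z(\pi)\ge1$. We first show that the refinements $\pi'$ of $\pi$ give at most $(M+1)^{7k}$ different spaces $Z(\pi')$.

Circulations vanish on bridges. Delete all bridges, and then all isolated nodes. In the remaining graph every degree is at least 2. Its cycle space still has dimension $k$, so $\sum_v(\deg v-2)\le2k$. A node of degree at least 3 satisfies $\deg v\le3(\deg v-2)$. Such nodes therefore have total degree at most $6k$.

A refinement splits the edges at each class node into parts, and it requires each part to sum to zero. At the class nodes of degree at least 3, this amounts to partitioning at most $6k$ edges, which can be done in at most $M^{6k}$ ways. At a class node of degree 2, it either imposes nothing or requires the circulation to vanish on the two edges. A subspace of $Z(\pi)$ defined by the vanishing of some coordinates is already defined by at most $k$ of them. This gives at most $(M+1)^k$ possibilities, and the count follows.

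Now choose $w$ uniformly from $\{0,\dots,R\}^M$. Orthogonality to a fixed $l$-dimensional space determines some $l$ coordinates of $w$ from the others. For $l>k/2$ it thus has probability at most $R^{-k/2}=(M+1)^{-8k}$. By the union bound, $w$ fails to be good with probability at most $(M+1)^{-k}<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Let $\pi'$ be the list of partitions after a phase with weights $w$ and prices $p$. The vector $w_a-p$ is constant on every class of $\pi'_a$. So every $z\in Z(\pi')$ satisfies
\[
w\cdot z=\sum_a(w_a-p)\cdot z_a+p\cdot\sum_a z_a=0 .
\]
From the second phase on, $w$ is good, and the dimension of $Z(\pi)$ is at least halved. There are therefore at most $\log M+2$ phases. By Lemma \ref{lem:search}, each takes $O(m\log M)$ rounds. Each message is one bundle, because its coordinate $0$ is determined by the others.

At termination, $Q$ is non-empty. The last vertices $x_b$ lie in the final polytopes $\BB_b$. By (\ref{eq:inv}), every point of $Q$ therefore solves the system in line 8. Since $Z(\pi)=\{0\}$, this system has only one solution $y$, and $G(\pi)$ is a forest. Solving the system from the leaves shows that $y$ is integral. Thus $y$ is an allocation of independent bundles.

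The weights of the first phase measure welfare, and later phases only shrink $Q$. So $y$ maximises welfare among all fractional allocations of independent bundles. Any allocation can be reduced to independent bundles without loss of welfare. Hence $y$ is optimal.
\end{IEEEproof}

\section{Hard Instances}
\label{sec:hard}

This section proves the lower bounds. Both are reductions from the following problem.

Let $L\ge2$, and let $N\ge2$ be a power of two. Draw independent, uniformly random tables
\[
T_1,\dots,T_{L-1}:[N]\to[N],\qquad T_L:[N]\to\{1,2\}.
\]
Agent 1 knows the odd tables and agent 2 knows the even ones. Put $i_0=1$ and $i_t=T_t(i_{t-1})$. The next lemma is a version of the pointer chasing bound of Nisan and Wigderson \cite{nw} for simultaneous rounds.

\begin{lemma}
\label{lem:pc}
Suppose that a protocol with at most $L-1$ rounds and cost $B$ allows $i_L$ to be guessed from its messages with probability at least $2/3$. Then $B\ge N/(36L^2)-L\log N$.
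\end{lemma}

\begin{IEEEproof}
By averaging, assume that the protocol is deterministic. In round $s\le L-1$, let the owner of $T_s$ also announce $i_s$. Let $H_s$ be everything announced in rounds $1,\dots,s$. The two inputs are independent, and each value of $H_s$ defines a product set of inputs. So the inputs are also independent given $H_s$.

Let $\varepsilon_s$ be the expected total variation distance between the law of $i_{s+1}$ given $H_s$ and the uniform law on the range of $T_{s+1}$. Then $\varepsilon_0=0$.

Fix $s\le L-2$, and let $Y$ be the announcement of the owner of $T_{s+2}$ in round $s+1$. Let $\delta_j\in[0,1]$ be the distance from uniform of the law of $T_{s+2}(j)$ given $(H_s,Y)$. The other agent's announcement in this round includes $i_{s+1}$. Given $H_s$, that announcement is independent of $(T_{s+2},Y)$. Therefore
\[
\varepsilon_{s+1}=\mathbb E[\delta_{i_{s+1}}]\le\varepsilon_s+\frac1N\sum_{j}\mathbb E[\delta_j].
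\]
The entries of $T_{s+2}$ are independent, so their mutual informations with $(H_s,Y)$ satisfy
\[
\sum_j I\big(T_{s+2}(j);H_s,Y\big)\le I(T_{s+2};H_s,Y)\le B',\qquad B'=B+L\log N .
\]
The inequalities of Pinsker and Jensen give $\frac1N\sum_j\mathbb E[\delta_j]\le\sqrt{B'/N}$. Hence $\varepsilon_{L-1}\le L\sqrt{B'/N}$. No guess of $i_L$ succeeds with probability above $\frac12+\varepsilon_{L-1}$, so $L\sqrt{B'/N}\ge\frac16$.
\end{IEEEproof}

\subsection{Optimal Allocation}

\begin{theorem}
\label{thm:lower}
Let $1\le r\le m/(512\log m)$. Consider two agents with matroid utilities and $m$ task types with supplies at most $16^{r+2}$. Every $r$-round protocol that finds an optimal allocation, or that computes $\OPT$, has cost at least $2^{m/(128r)}$.
\end{theorem}

The instance is a chain of matroids. When one of them takes the tasks selected by the current pointer, it must pass the tasks selected by the next pointer to its successor.

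\subsubsection{Code}
Let $d$ be even and let $N=2^{d/2}$. At most $2^d8^{d/2}$ words of $[8]^d$ agree with a given word in more than $d/2$ positions. A greedy choice therefore gives $8^d/(2^d8^{d/2})=N$ words, any two of which agree in at most $d/2$ positions. Their graphs are sets $A_1,\dots,A_N\subseteq[d]\times[8]$ with
\[
|A_i|=d,\qquad|A_i\cap A_j|\le d/2\quad(i\ne j).
\]

\subsubsection{Tasks}
There are layers $t=0,\dots,L$. Each has $8d$ types, indexed by $[d]\times[8]$. Every type of layer $t$ has supply $16^{L-t}$. Let $X_t$ be the set of all tasks of layer $t$, and let $X_t(i)$ be the set of those whose type lies in $A_i$. For $1\le t\le L$, put $h_t=d\cdot16^{L-t+1}$. Then
\[
|X_{t-1}(i)|=h_t,\qquad|X_t(i)|=\tfrac1{16}h_t,\qquad|X_t|=\tfrac8{16}h_t .
\]

\subsubsection{Links}
For $1\le t\le L$, \emph{link $t$} is a set system on $X_{t-1}\cup X_t$. Put
\[
F_{t,i}=X_{t-1}(i)\cup X_t(T_t(i)).
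\]
A set $S$ is independent in link $t$ if
\begin{equation}
\label{eq:link}
|S|\le\tfrac{23}{16}h_t\qquad\text{and}\qquad|S\cap F_{t,i}|\le h_t\quad\text{for all }i\in[N].
\end{equation}
Link $0$ has ground set $X_0$, and its independent sets are the subsets of $X_0\setminus X_0(1)$. Link $L+1$ has ground set $X_L$, and its independent sets are the subsets of $X_L(1)$.

\begin{lemma}
\label{lem:matroid}
Every link is a matroid.
\end{lemma}

\begin{IEEEproof}
This is clear for links $0$ and $L+1$. For the others, we drop the index $t$ and check the exchange axiom. For $i\ne j$ we have $|F_i\cap F_j|\le\frac12h+\frac1{16}h=\frac9{16}h$.

Let $S$ and $S'$ be independent with $|S|<|S'|$. Call $i$ tight if $|S\cap F_i|=h$. Two tight indices would give $|S|\ge2h-\frac9{16}h=\frac{23}{16}h\ge|S'|$, which is false. If no index is tight, any element of $S'\setminus S$ can be added to $S$. If only $i$ is tight, then $|S'\setminus F_i|>|S\setminus F_i|$. So $S'\setminus S$ has an element outside $F_i$, and this element can be added.
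\end{IEEEproof}

\subsubsection{Utilities}
Agent 1 holds the direct sum of the odd links, and agent 2 holds the direct sum of the even links. Links of the same parity have disjoint ground sets. The tasks of layer $t$ belong to links $t$ and $t+1$, one for each agent. All links treat tasks of the same type alike. So both agents have matroid utilities, and each can build its utility from its own tables. Let $W$ be the total number of tasks.

\begin{lemma}
\label{lem:chain}
$\OPT=W$ if and only if $i_L=1$.
\end{lemma}

\begin{IEEEproof}
Welfare $W$ is attained exactly when the tasks can be partitioned into sets $S_0,\dots,S_{L+1}$, with $S_t$ independent in link $t$.

Suppose that such a partition exists. Link $0$ takes no task of $X_0(1)$, so $X_0(i_0)\subseteq S_1$. Assume that $X_{t-1}(i_{t-1})\subseteq S_t$, where $1\le t\le L$. These $h_t$ tasks exhaust the constraint (\ref{eq:link}) for $F_{t,i_{t-1}}$. So $S_t$ contains no task of $X_t(i_t)$, and therefore $X_t(i_t)\subseteq S_{t+1}$. By induction, $X_L(i_L)\subseteq S_{L+1}\subseteq X_L(1)$. Hence $i_L=1$.

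Conversely, suppose that $i_L=1$. Put $S_0=X_0\setminus X_0(1)$, $S_{L+1}=X_L(1)$ and
\[
S_t=X_{t-1}(i_{t-1})\cup\big(X_t\setminus X_t(i_t)\big)\qquad(1\le t\le L).
\]
These sets partition the tasks. For $1\le t\le L$, the set $S_t$ has size $h_t+\frac7{16}h_t$. It meets $F_{t,i_{t-1}}$ in exactly $h_t$ tasks, and every other $F_{t,i}$ in at most $\frac12h_t+\frac1{16}h_t$ tasks. So it is independent.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Take $L=r+2$ and $d=2\lfloor m/(16(r+3))\rfloor$. The instance has $8d(L+1)\le m$ types, and we pad it with types of supply zero. Since $r+3\le4r$, we have $N\ge2^{m/(64r)-1}$.

Run the protocol, and let $B$ be its cost. In one further round, each agent announces the utility of its bundle, or its answer for $\OPT$. This takes at most $m$ bits in total. By Lemma \ref{lem:chain}, the messages of these $L-1$ rounds reveal $i_L$ with probability at least $2/3$. As $L\le3r$ and $L\log N\le m$, Lemma \ref{lem:pc} gives
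\[
B\ge\frac{2^{m/(64r)}}{648\,r^2}-2m .
\]
The assumption on $r$ implies $2^{m/(128r)}\ge m^4$ and $648r^2\le m^2$. Therefore $B\ge m^2\,2^{m/(128r)}-2m\ge2^{m/(128r)}$.
\end{IEEEproof}

\begin{corollary}
\label{cor:tight}
Let $2\le n\le m^{O(1)}$ and allow supplies up to $2^m$. For matroid utilities, the least number of rounds in which an optimal allocation can be found at polynomial cost lies between $\Omega(m/\log m)$ and $O(m\log^2m)$.
\end{corollary}

\begin{IEEEproof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower}. In the lower bound, the additional agents have utility zero and can be simulated by the first two.
\end{IEEEproof}

Prices $p\ge0$ are \emph{market-clearing} if some allocation gives every agent a bundle that maximises $f_a(x)-p\cdot x$, and leaves only tasks of price zero unallocated.

\begin{corollary}
\label{cor:more}
The following statements hold for protocols of cost polynomial in $m$.
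\begin{enumerate}
\item[(i)] Two agents with matroid utilities need $\Omega(m/\log m)$ rounds to agree on market-clearing prices.
\item[(ii)] Two agents, each holding a submodular function on $[m]$ with $O(m)$-bit integer values, need $\Omega(m/\log m)$ rounds to compute the minimum of the sum of their functions.
\item[(iii)] Suppose that messages travel one link per time step, on networks of diameter $D$ with $m^{O(1)}$ agents. Then $O(Dm\log^2m)$ steps suffice for an optimal allocation, and $\Omega(Dm/\log m)$ steps are necessary on a path.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For (i), market-clearing prices satisfy $\OPT=p\cdot u+\sum_a\max_x\{f_a(x)-p\cdot x\}$. In one more round, each agent announces its term to within $1/8$. This determines the integer $\OPT$.

For (ii), apply (\ref{eq:union}) with the functions $\rho_1(F)$ and $\rho_2(F)+u([m]\setminus F)$.

For (iii), flooding implements one round in $D$ steps. For the lower bound, place the two agents at the ends of a path with $D$ links, and give the other agents utility zero. A message sent from one end at step $s$ cannot affect a message sent from the other end before step $s+D$. So if each end knows all earlier messages of the other, it can compute its own next $D$ messages by simulating the agents between them. A network protocol with $T$ steps thus gives a two-agent protocol with $\lceil T/D\rceil$ rounds.
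\end{IEEEproof}

\begin{remark}
The construction has at most $9d\cdot16^L$ individual tasks. Regard each of them as a separate type, and take $d$ and $16^L$ both of order $\sqrt m$. For $m$ single tasks, this shows that a protocol with fewer than $\frac18\log m-O(1)$ rounds has cost $2^{\Omega(\sqrt m)}$.
\end{remark}

\subsection{Greedy Allocation}

We now consider $m$ single tasks and general submodular utilities. Each agent has a set of sampled tasks. The \emph{greedy allocation} repeatedly assigns the pair of an agent and an available sampled task that has the largest positive marginal gain. Ties are broken by agent index and then by task index. This is the output of DSTA \cite{dsta}. When every task is sampled, it is the allocation on which CBBA \cite{cbba} is built.

\begin{theorem}
\label{thm:greedy}
For $n$ agents with $b$-bit utility values and any samples, the greedy allocation can be computed in $r$ rounds at cost $O\big(nr\,2^{\lceil m/r\rceil}(b+\log m)\big)$.

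Conversely, let $1\le r\le m/(512\log m)$ and let every task be sampled. For two agents with monotone submodular utilities and $O(m)$-bit values, every $r$-round protocol for the greedy allocation has cost at least $2^{m/(128r)}$.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Let $s=\lceil m/r\rceil$. We simulate $s$ greedy steps in one round, starting from a partial allocation known to all.

Each agent builds a binary tree with $s$ levels. A node records a bundle for the agent and a set of unavailable tasks, and the root records the current ones. The \emph{bid} at a node is the agent's best available sampled task together with its marginal gain. The bid is empty, and the node is a leaf, if no such task has positive gain. In the child \emph{won}, the task joins the bundle and becomes unavailable. In the child \emph{lost}, it only becomes unavailable. The agent broadcasts all these bids, of which there are fewer than $2^s$.

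Everyone now places a marker at the root of every tree and repeats the following step. While a marker bids for a task that is already allocated, move it to the child \emph{lost}. Then award the highest bid, and move the winner's marker to the child \emph{won}.

Each marker records the true bundle of its agent and a subset of the allocated tasks. So once its bid is available, that bid is the agent's true best choice. Each move of a marker corresponds to a different task allocated in this round. Hence no marker has moved more than $s-1$ times when the $s$-th task is awarded, and $s$ levels suffice.

\emph{Lower bound.} Let $L=r+2$, $d=\lfloor m/(2L)\rfloor$ and $N=2^d$. Form blocks $1,\dots,L$, each consisting of $d$ pairs of tasks. Any remaining tasks are ignored by both utilities. Identify $[N]$ with the ways of choosing one task from each pair of a block. The owner of $T_t$ is the \emph{leader} of block $t$, and the other agent is its \emph{follower}.

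Define $\phi_a(S)$ as a sum over all pairs. If $S$ contains $0$, $1$ or $2$ tasks of a pair in block $t$, this pair contributes $4^{L-t}$ times
\[
0,\ 3\text{ or }4\quad\text{for the leader},\qquad0,\ 2\text{ or }4\quad\text{for the follower}.
\]

Next we define which tasks are \emph{prescribed} for agent $a$ at $S$, in the blocks $t$ that it leads. For $t=1$, they are the choice $T_1(1)$. For $t>1$, suppose that $S$ contains exactly one task from each pair of block $t-1$, and let $i$ be the complementary choice. Then the prescribed tasks are the choice $T_t(i)$. Otherwise no task of block $t$ is prescribed. Let $\psi_a(S)\in[0,m]$ be the number of prescribed tasks in $S$, and put
\[
f_a(S)=4m^2\phi_a(S)+m|S|(2m-|S|)+\psi_a(S).
\]

The function $\phi_a$ is monotone and submodular. The middle term has second differences $-2m$, and those of $\psi_a$ are at most $2m$. So $f_a$ is submodular. The last two terms together have marginal gains in $[0,3m^2]$. So $f_a$ is monotone, and a larger marginal gain in $\phi_a$ always gives a larger marginal gain in the utility.

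The greedy rule therefore handles the blocks in order. In block $t$, the leader first takes one task from each pair, and the follower then takes the rest. Assume that the leader of block $t-1$ took the choice $i_{t-1}$. The leader of block $t$ then holds the complementary choice, so its prescribed tasks in block $t$ are $i_t$. Among the tasks of its untouched pairs, the marginal gains differ only through $\psi_a$. This adds $1$ for a prescribed task and $0$ for any other. Hence the leader takes exactly the choice $i_t$. The same argument applies to $t=1$.

The leader of block $L$ can thus announce $i_L$ with one bit in one further round. Since $d\ge m/(6r)-1$, Lemma \ref{lem:pc} and the calculation in the proof of Theorem \ref{thm:lower} give the bound.
\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:con}

With polynomial communication, an optimal allocation for matroid utilities takes $m$ rounds up to logarithmic factors, where $m$ is the number of task types. The same count, multiplied by the diameter, is the worst-case time on a network. For the greedy allocation of single tasks, the exact order is $m/\log m$ rounds. The sequential behaviour of consensus-based auctions is thus required by the allocation that they compute, and richer messages remove only a logarithmic factor.

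The main open case is the optimal allocation of single tasks. Each link in our chain reduces the supply by a constant factor, so the method gives only $\Omega(\log m)$ rounds there. It would be interesting to know whether polylogarithmically many rounds suffice. Two further questions are whether the bound of Theorem \ref{thm:upper} can be attained with polynomial local computation, and whether the cost $2^{\Omega(m/r)}$ in Theorem \ref{thm:lower} can be matched for all $r$.

\end{document}
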